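# A Polynomial-Time Approximation Scheme for Scheduling Unit-Time Jobs with Arbitrary Earliness and Tardiness Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of scheduling unit-time jobs with arbitrary rational due dates on a single machine so as to minimize total weighted earliness and tardiness. Verma and Dessouky solved it in polynomial time when the penalties meet their Dominance Condition. We show that, with no condition on the penalties, a schedule within a factor $1+\epsilon$ of the optimum can be found in polynomial time for every fixed $\epsilon>0$. The result extends to a fixed number of unrelated machines and a fixed number of job families, where the family determines processing and setup times and every job keeps its own due date and penalties. The extension assumes that the setups obey the triangle inequality and that all processing and setup times are at most a polynomial multiple of the shortest processing time.

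**Keywords:** Single-machine scheduling, earliness and tardiness penalties, unit-time jobs, approximation scheme, dynamic programming.

## 1 Introduction

In just-in-time scheduling a job is charged for finishing before its due date as well as after it. Baker and Scudder (1990) survey the classical models. With distinct due dates and arbitrary processing times, the single-machine problem is NP-hard even for unit penalties [Garey et al. (1988)], and strongly so [Wan and Yuan (2013)]. With job-dependent penalties it cannot be approximated within $O(b^n)$ for any constant $b$ unless P = NP, where $n$ is the number of jobs [Müller-Hannemann and Sonnikow (2009)].

Known performance guarantees therefore restrict the due dates or the penalties. Kovalyov and Kubiak (1999) give a fully polynomial approximation scheme for symmetric penalties and an unrestrictive common due date. Huang (2013) gives one for a constant number of due dates and polynomially related penalties. For arbitrary due dates, Müller-Hannemann and Sonnikow (2009) obtain a constant ratio in pseudopolynomial time if the processing times, and likewise the penalties, are within a constant factor of each other.

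More is known for identical processing times. Integral due dates lead to an assignment problem. For fractional due dates, Garey et al. (1988) solve the case of unit penalties. Verma and Dessouky (1998) prove that a time-indexed linear program has an integral optimum under the *Dominance Condition*, which asks that one ordering of the jobs sort both the earliness and the tardiness penalties. Their approach has been carried over to special cases of weighted tardiness with release dates [van den Akker et al. (2010)] and applied to the dispersal of intervals [Honorato-Droguett et al. (2025)]. Without the condition, their relaxation can be fractional for two jobs, and they left the general problem open. We know of no published polynomial-time algorithm for it with a constant performance ratio.

In this paper we give a polynomial-time approximation scheme for the general problem. Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of jobs. Job $i$ has a due date $d_i$, an earliness penalty $\alpha_i$ and a tardiness penalty $\beta_i$, all nonnegative rationals. Completing it at time $t$ costs

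$$c_i(t):=\alpha_i\max(0,d_i-t)+\beta_i\max(0,t-d_i). \tag{1.1}$$

**Problem 1.1** Every job takes one unit of time on a single machine that is available from time 0. Find a nonpreemptive schedule whose completion times $C_i$ minimize $\sum_{i\in N}c_i(C_i)$.

We show that Problem 1.1 can be approximated within $1+\epsilon$ in time $(n/\epsilon)^{O(1/\epsilon)}$ times a polynomial in the input length. The algorithm is deterministic and uses no extra speed or machines. The proof covers the following wider problem.

**Problem 1.2** There are $m$ machines and $q$ families, and job $i$ belongs to family $f_i$. On machine $h$, family $f$ has a rational processing time $p_{hf}\in[1,\Delta]$. A change from family $f$ to family $f'$ takes a rational setup time $s_{hff'}\in[0,\Delta]$, where

$$s_{hff''}\le s_{hff'}+p_{hf'}+s_{hf'f''}. \tag{1.2}$$

A schedule assigns each job $i$ a machine $h$ and a time $C_i\ge p_{hf_i}$, with $C_j\ge C_i+s_{hf_if_j}+p_{hf_j}$ whenever $j$ directly follows $i$ on $h$. Minimize $\sum_{i\in N}c_i(C_i)$.

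For fixed $m$ and $q$ we obtain the same guarantee, with $(n\Delta/\epsilon)^{O(1/\epsilon)}$ in place of $(n/\epsilon)^{O(1/\epsilon)}$. The running time is polynomial whenever $\Delta$ is polynomially bounded. Two cases of this kind are the following.

*Several Job Lengths:* The processing times come from a fixed finite set and there are no setups.

*Aircraft Landing:* The machines are a fixed number of independent runways and the families are a fixed number of aircraft classes. This is the model of Beasley et al. (2000) without hard time windows and with class-dependent separations obeying the triangle inequality. The exact algorithms of Briskorn and Stolletz (2014) take the penalties to depend on the class. Here each aircraft has its own.

The usual method for such problems rounds the penalties to powers of $1+\epsilon$ and records the number of scheduled jobs of each rounded type, as Chekuri and Khanna (2002) do for weighted flow time. Even polynomially bounded penalties give on the order of $\log^2 n$ types $(\alpha,\beta)$, so this takes quasi-polynomial time. The counts cannot simply be rounded as well, since a single job left without a position may be very costly.

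Our dynamic program works on intervals of the schedule. It describes the jobs that cross the ends of an interval by $O(\epsilon^{-1}\log(n\Delta/\epsilon))$ bits in total. Their number is kept exact, and rounding is done only by raising their penalties. The main difficulty is that a job is rounded once for every interval that it leaves or enters. We show that an optimal schedule can be cut into nested intervals so that, at each interval, the number of penalty classes whose jobs cross $A$ levels decreases exponentially in $A$. These few classes can be recorded very accurately, and the errors of each job then form a convergent series.

Three ingredients have earlier sources. The interchange argument of Lemma 3.1 is an integral form of the one used by Verma and Dessouky (1998). Subproblems given by an interval and a weight threshold appear in Baptiste (2000). The aim of spending a constant number of bits on each of logarithmically many scales is familiar from weighted flow time [Batra et al. (2018), Armbruster et al. (2023)].

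## 2 Problem Formulation

We first formulate Problem 1.2 as the choice of a path in a graph, and then give a recursion for the path problem. Throughout, $m$ and $q$ are fixed unless stated otherwise, OPT is the optimal value, and $D:=4n\Delta$.

**Lemma 2.1** *Any schedule can be changed, at no extra cost, into one with $|C_i-d_i|\le D$ for all $i$.*

**Proof:** Suppose that $|C_i-d_i|>D$, and remove job $i$ from its machine. By (1.2) the remaining schedule is feasible. Consider the closed interval of length $D$ that starts at $d_i$ and extends toward $C_i$. Take the open intervals of radius $2\Delta$ around time 0 and around the remaining completion times on the machine. Their total length is at most $D$, so they miss some point of the closed interval. Job $i$ can be completed at that point, and its cost does not increase. Repeat for the other jobs. ■

Let $\Theta$ be the set of all numbers $z\pm z'$ of the following form. The number $z$ is 0, $d_i$, or $d_i\pm D$ for some $i$. The number $z'$ is a sum of at most $n$ terms, each equal to some $p_{hf}$ or $s_{hff'}+p_{hf'}$, for a single machine $h$. Then $|\Theta|\le 2m(3n+1)(n+1)^{q^2+q}$.

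**Proposition 2.1** *There is an optimal schedule with $|C_i-d_i|\le D$ and $C_i\in\Theta$ for all $i$.*

**Proof:** Fix the job sequence on every machine, and fix for each job one of the ranges $[d_i-D,d_i]$ and $[d_i,d_i+D]$. The feasible completion times form a polytope on which the cost is linear. There are finitely many such polytopes, so by Lemma 2.1 a vertex of one of them is optimal.

At this vertex, consider a maximal run of consecutive jobs on a machine that are joined by tight sequencing constraints. The run cannot be shifted in both directions. Hence it contains a job $i$ that is at an end of its range, or is first on the machine with $C_i=p_{hf_i}$. In either case all completion times in the run belong to $\Theta$. ■

Define a directed graph $G$ with layers $0,\dots,n+1$. A vertex in layer $x\in\{1,\dots,n\}$ is called a *location* and describes the machines just after the $x$th completion. For each machine it records either that the machine is unused, or the family and the completion time in $\Theta$ of its last job. It also names the machine of the $x$th completion, whose time and family are denoted $t(v)$ and $f(v)$.

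Layer 0 is a source with time $-1$ and all machines unused. An arc $(u,v)$ into a location appends one job to one machine, subject to the constraints of Problem 1.2 and to $t(v)\ge t(u)$. Every vertex of layer $n$ is joined to a sink whose time exceeds all members of $\Theta$. The graph has $n^{O(1)}$ vertices.

A schedule with completion times in $\Theta$ is a source–sink path together with a family-preserving assignment of the jobs to its locations. It is convenient to treat jobs and locations as objects of one kind.

**Definition 2.1** An *item* $\phi=(f,d,\alpha,\beta)$ consists of a family, a due date and two penalties in $[0,\infty]$. Its cost function $c_\phi$ is given by (1.1), with $\infty\cdot0=0$. Item $\psi$ *dominates* $\phi$ if they have the same family, $\alpha_\phi\le\alpha_\psi$ and $\beta_\phi\le\beta_\psi$. Define

$$\delta(\phi,\psi):=\begin{cases}c_\phi(d_\psi),&\text{if }\psi\text{ dominates }\phi,\\ \infty,&\text{otherwise.}\end{cases}$$

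A job is an item, and we regard location $v$ as the item $(f(v),t(v),\infty,\infty)$. Note that $\delta(\phi,\phi)=0$. Also, $\delta$ obeys the triangle inequality, because $c_\phi(t)\le c_\phi(d_\psi)+c_\psi(t)$ for all $t$ whenever $\psi$ dominates $\phi$.

A *load* is a finite nonnegative combination of items. A set of jobs or locations is identified with the sum of its members. For loads $\mu$ and $\nu$, let $T(\mu,\nu)$ be the optimal value of the transportation problem with supplies $\mu$, demands $\nu$ and unit costs $\delta$. It is infinite if the total masses differ.

**Lemma 2.2** *For all loads,*

*(i) $T(\mu+\mu',\nu+\nu')\le T(\mu,\nu)+T(\mu',\nu')$,*

*(ii) $T(\mu,\nu)\le T(\mu+\lambda,\nu+\lambda)$, and*

*(iii) $T(\mu,\nu)\le T(\mu,\lambda)+T(\lambda,\nu)$.*

**Proof:** For (i), add the two transportation plans. For (ii), view a plan for the right-hand side as a flow on the items with net outflow $\mu-\nu$, and decompose it into paths and cycles. Delete the cycles and replace each path by a single arc, which does not increase the cost. Leave the common part $\min(\mu,\nu)$ in place at zero cost. Statement (iii) follows from (i) and (ii). ■

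Write $P^\circ$ for the set of interior vertices of a path $P$.

**Problem 2.1** Find a source–sink path $P$ in $G$ that minimizes $T(N,P^\circ)$.

Transportation problems with integral supplies and demands have integral optima. Hence a path of finite value yields, in polynomial time, a schedule of that cost. By Proposition 2.1 the optimal value of Problem 2.1 is OPT.

We now give the recursion. A *state* is a tuple $S=(u,u',a,b,X,Y)$. Here $u$ and $u'$ are vertices of $G$, with $u$ in an earlier layer, and $X$ and $Y$ are loads. For each family $f$ there are thresholds $a_f\in\{\alpha_1,\dots,\alpha_n,\infty\}$ and $b_f\in\{\beta_1,\dots,\beta_n,\infty\}$. The jobs of the state are

$$N(S):=\{i\in N\mid t(u)<d_i\le t(u'),\ \alpha_i\ge a_{f_i},\ \beta_i\ge b_{f_i}\}. \tag{2.1}$$

Informally, the state must place $N(S)$ and an incoming load $Y$ between $u$ and $u'$, except for an outgoing load $X$.

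Given a finite set of states, define a value $F$ on it as follows. Suppose first that $u$ and $u'$ are in consecutive layers. Then $F(S):=0$ if $(u,u')$ is an arc, $N(S)$ is empty and $X=Y=0$, and $F(S):=\infty$ otherwise. For the remaining states,

$$F(S):=\min\big\{F(S_1)+F(S_2)+T(E+Y+X_1+X_2,\ v+X+Y_1+Y_2)\big\}. \tag{2.2}$$

The minimum is over states $S_1=(u,v,\cdot,\cdot,X_1,Y_1)$ and $S_2=(v,u',\cdot,\cdot,X_2,Y_2)$ of the given set such that $N(S_1)$ and $N(S_2)$ are disjoint subsets of $N(S)$. The set $E$ is the rest of $N(S)$.

**Lemma 2.3** *If $F(S)$ is finite, then tracing back (2.2) gives a path $P$ from $u$ to $u'$ with $T(N(S)+Y,\ P^\circ+X)\le F(S)$.*

**Proof:** This is clear for consecutive layers. Otherwise, join the paths given by induction for the minimizing states $S_1$ and $S_2$. Put $\lambda=X_1+X_2+Y_1+Y_2$. Lemma 2.2(i), applied to the three terms of (2.2), gives $T(N(S)+Y+\lambda,\ P^\circ+X+\lambda)\le F(S)$. Cancel $\lambda$ by Lemma 2.2(ii). ■

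Call a state *complete* if $u$ is the source, $u'$ is the sink, $N(S)=N$ and $X=Y=0$. Whatever set of states is used, a complete state of finite value yields a feasible schedule of cost at most $F(S)$. In the next section we exhibit a small set of states for which this value is close to OPT.

## 3 Approximation Without Dominance

Let $1/\epsilon\ge4$ be an integer. Fix an optimal schedule as in Proposition 2.1, and a rational $B>0$ with $B\ge c_i(C_i)$ for all $i$. Define

$$w_k:=\frac{\epsilon B}{nD}(1+\epsilon)^k,\qquad k=0,1,2,\dots$$

The *class* of a number $w\ge0$ is the least $k$ with $w\le w_k$. Let $L$ be the class of $B$. Then $L\ge\log_2n$ and $L=O(\epsilon^{-1}\log(n\Delta/\epsilon))$.

We first cut the optimal schedule into nested segments, and then round the loads that cross their ends. The cutting is used only in the analysis.

Let $v_0,\dots,v_{n+1}$ be the path of the schedule, and put $t_x=t(v_x)$. Let $\pi(i)$ be the position of job $i$ on the path, and define $\gamma(i)$ by $t_{\gamma(i)}<d_i\le t_{\gamma(i)+1}$. Job $i$ is *forward* if $\pi(i)>\gamma(i)$ and *backward* otherwise. It *passes* position $x$ if $\gamma(i)<x<\pi(i)$ or $\pi(i)<x\le\gamma(i)$.

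The *rate* $\omega_i$ is $\beta_i$ for a forward job and $\alpha_i$ for a backward job, so $c_i(C_i)=\omega_i|C_i-d_i|$. Let $\kappa_i$ be the class of $\omega_i$. Job $i$ is *heavy* if $\kappa_i>L$ and *light* otherwise. A heavy job has $\omega_i>B$, and therefore $|C_i-d_i|<1$.

**Lemma 3.1** *The positions can be chosen so that the following holds whenever job $i$ passes the position of a job $j$ of the same family. If $i$ is forward then $\beta_j\ge\beta_i$, and if $i$ is backward then $\alpha_j\ge\alpha_i$.*

**Proof:** Among the bijections $\pi$ with $t_{\pi(i)}=C_i$ and $f(v_{\pi(i)})=f_i$, choose one that minimizes

$$\sum_{i\in N}\Big(\alpha_i\max\big(0,\gamma(i)+\tfrac12-\pi(i)\big)+\beta_i\max\big(0,\pi(i)-\gamma(i)-\tfrac12\big)\Big).$$

Suppose that a forward job $i$ passes $\pi(j)$ and $\beta_j<\beta_i$. Then $d_i\le C_j\le C_i$. Interchanging the two jobs is feasible and lowers the cost by at least $(\beta_i-\beta_j)(C_i-C_j)$, so $C_i=C_j$. The interchange therefore gives another of the bijections considered. It lowers the displayed sum by at least $(\beta_i-\beta_j)(\pi(i)-\pi(j))>0$, a contradiction. The backward case is symmetric. ■

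A *segment* is a pair of integers $I=(l,r)$ with $0\le l<r\le n+1$. Position $x$ is *inside* $I$ if $l<x<r$. Let $M(I)$ be the set of jobs at these positions. Let $a_f(I)$ and $b_f(I)$ be the least earliness penalty and the least tardiness penalty among the jobs of family $f$ in $M(I)$, or $\infty$ if there are none. Define

$$N(I):=\{i\in N\mid l\le\gamma(i)<r,\ \alpha_i\ge a_{f_i}(I),\ \beta_i\ge b_{f_i}(I)\}. \tag{3.1}$$

This set has the form (2.1), because $l\le\gamma(i)<r$ is equivalent to $t_l<d_i\le t_r$.

**Definition 3.1** The *markers* of a segment $J$ are placed as follows. Choose a family $f$, a number $k\in\{1,\dots,L\}$, and one of the two kinds of penalty. Consider the positions inside $J$ that hold a job of family $f$ whose penalty of that kind has class less than $k$. If there are any, place one marker on the first of them and another on the last.

A segment has at most $4qL$ markers. They are counted separately even when they share a position.

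We build a binary tree of segments, starting from the root $(0,n+1)$. Segments $(l,l+1)$ are leaves. Let $I=(l,r)$ be any other segment of the tree. Consider the markers of $I$ and of its ancestors that lie inside $I$. Give such a marker weight $(3/2)^j$ if it belongs to the segment $j\ge0$ levels above $I$, and let $W(I)$ be the total weight. Choose a position $x$ inside $I$ such that the markers strictly on either side of it weigh at most $W(I)/2$. The children of $I$ are $(l,x)$ and $(x,r)$.

**Lemma 3.2** *$W(I)\le16qL$ for every segment $I$ that is split.*

**Proof:** The root has weight at most $4qL$. By induction, a child of $I$ has weight at most $4qL+\frac32\cdot\frac12W(I)\le16qL$. ■

The sets $N(\cdot)$ of two children are disjoint subsets of that of their parent. The set is $N$ at the root and empty at the leaves. The same is true of $M(\cdot)$. Hence the segments with $i\in N(I)$ form a path down from the root, and so do those with $i\in M(I)$. Let $K_i$ be the lowest segment on both paths.

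Job $i$ is an *export* of $I$ if $i\in N(I)\setminus M(I)$, and an *import* of $I$ if $i\in M(I)\setminus N(I)$. In both cases $I$ lies strictly below $K_i$. An import meets the thresholds in (3.1), so it must violate $l\le\gamma(i)<r$. This gives four possibilities, and we attach a time $\tau$ to each.

| Kind | Positions | Time $\tau$ |
|---|---|---|
| forward export | $l\le\gamma(i)<r\le\pi(i)$ | $t_r$ |
| backward export | $\pi(i)\le l\le\gamma(i)<r$ | $t_l$ |
| forward import | $\gamma(i)<l<\pi(i)<r$ | $t_l$ |
| backward import | $l<\pi(i)<r\le\gamma(i)$ | $t_r$ |

A *group* of $I$ consists of the jobs of one family and one of these kinds. For every member $i$, the time $\tau$ of the group lies between $d_i$ and $C_i$. The heavy jobs of a group therefore all complete in $[\tau,\tau+1)$ or all in $(\tau-1,\tau]$. Processing times are at least 1, so a group has at most $m$ heavy jobs.

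**Definition 3.2** Let $i$ be a light export or import of $I$. It is *minimal* in $I$ if $\kappa_i$ equals the class of $b_{f_i}(I)$ when $i$ is forward, or of $a_{f_i}(I)$ when $i$ is backward. The *age* of $i$ at $I$ is $\infty$ if $i$ is minimal. Otherwise it is the number of levels from $I$ up to $K_i$.

The class $\kappa_i$ is never below the class of the threshold in this definition, and the minimal jobs of a group share one class. The next lemma is the reason for our choice of tree.

**Lemma 3.3** *Fix a group of $I$. For each class $\kappa$ that contains a light job of finite age from the group, let $A_\kappa$ be the largest such age. Then*

$$\sum_\kappa(3/2)^{A_\kappa-1}\le16qL.$$

**Proof:** We treat a forward group of family $f$. The backward case is its mirror image. Let $I=(l,r)$, let $i$ be a member of class $\kappa$ and age $A_\kappa$, and let $J$ be the segment $A_\kappa-1$ levels above $I$. Thus $J$ is a child of $K_i$.

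Call a position *low* if it holds a job of family $f$ whose tardiness penalty has class less than $\kappa$. Since $i$ is not minimal, there is a low position $x_0$ inside $I$. By Lemma 3.1, no position $x$ with $\gamma(i)<x\le\pi(i)$ is low.

Suppose that $i$ is an export of $I$, and hence of $J$. Let $x$ be the last low position inside $J$. Then $x<\pi(i)$, which forces $x\le\gamma(i)<r$. Also $x\ge x_0>l$.

Suppose that $i$ is an import of $I$, and hence of $J$. Let $x$ be the first low position inside $J$. Then $x>\gamma(i)$, which forces $x>\pi(i)>l$. Also $x\le x_0<r$.

In both cases a marker of $J$ with $k=\kappa$ lies inside $I$, where it has weight $(3/2)^{A_\kappa-1}$. Different classes give different markers, so Lemma 3.2 completes the proof. ■

We turn to the rounding. A forward *token* of rate $w$ at time $\tau$ is an item $(f,\tau,\infty,w)$, and a backward token is an item $(f,\tau,w,\infty)$. A *profile* is a vector $Q$ with $Q_0\ge Q_1\ge\dots\ge Q_L\ge0$. Given a family and a direction, let $Q[\tau]$ be the load with mass $Q_k-Q_{k+1}$ on the token of rate $w_k$ at time $\tau$, where $Q_{L+1}=0$. Thus $Q_k$ is the mass of rate at least $w_k$. The *total rate* of $Q$ is $\sum_k(Q_k-Q_{k+1})w_k$.

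**Lemma 3.4** *Let $Q\le Q'$ be profiles with $Q_0=Q'_0$. Let $\tau'\ge\tau$ for forward tokens and $\tau'\le\tau$ for backward tokens. Then $T(Q[\tau],Q'[\tau'])$ is at most $|\tau'-\tau|$ times the total rate of $Q$.*

**Proof:** Index the mass by $y\in(0,Q_0]$. Send element $y$ from the token with index $\max\{k\mid Q_k\ge y\}$ to the token with index $\max\{k\mid Q'_k\ge y\}$. The second token dominates the first, and the unit cost is $|\tau'-\tau|$ times the rate of the first. ■

A job will be spread geometrically over its own class and the higher ones. For $0\le\kappa\le L$ and $0<\rho\le\frac12$, let $\sigma(\kappa,\rho)$ be the profile with components $\rho^{\max(0,k-\kappa)}$. It has unit mass and is componentwise nondecreasing in $\rho$. Its total rate is

$$w_\kappa+\sum_{j=1}^{L-\kappa}\rho^j(w_{\kappa+j}-w_{\kappa+j-1})\le w_\kappa\Big(1+\epsilon\sum_{j\ge1}2^{-j}(1+\epsilon)^{j-1}\Big)=\frac{w_\kappa}{1-\epsilon}. \tag{3.2}$$

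The parameter $\rho$ will grow as the job moves through the tree. Define

$$\rho_{\pm A}:=\tfrac14\cdot2^{\pm(1-(2/3)^A)},\qquad A=0,1,\dots,\infty.$$

These numbers increase with the subscript from $\rho_{-\infty}=\frac18$ to $\rho_\infty=\frac12$. To a light job $i$ of age $A$ at $I$ assign

$$(\rho_i^-,\rho_i^+):=\begin{cases}(\rho_{-A},\rho_{-A+1}),&\text{if }i\text{ is an export},\\ (\rho_{A-1},\rho_A),&\text{if }i\text{ is an import}.\end{cases} \tag{3.3}$$

The two values coincide if $A=\infty$. Otherwise $\rho_i^-/\rho_i^+=2^{-\theta}$, where $\theta=\frac13(2/3)^{A-1}$. For a group of $I$, put

$$Q^\pm:=\sum_i\sigma(\kappa_i,\rho_i^\pm),$$

where the sum is over its light jobs of finite age. We show that some profile between $Q^-$ and $Q^+$ has a short description.

**Definition 3.3** Take integers $Z_0\in\{0,\dots,n\}$, $e_0=0$, $e_1,\dots,e_L$ and $z_1,\dots,z_L$ with

$$\sum_{k=1}^L\big(|e_k-e_{k-1}|+\log_2(1+|z_k|)\big)\le600qL, \tag{3.4}$$

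and put $Z_k:=2^{e_k}\big(\lfloor Z_{k-1}/2^{e_k}\rfloor+z_k\big)$. A profile $Q$ is *simple* if $Q_k=\min(Z_0,\dots,Z_k)$ for all $k$, for some such integers.

Write each $e_k-e_{k-1}$ in signed unary notation and each $z_k$ in a self-delimiting binary code. By (3.4) this takes $O(L)$ bits. Hence there are $2^{O(L)}$ simple profiles, and they can be listed in time $2^{O(L)}$.

**Example 3.1** Suppose that a group has 40 exports of class 1 and 3 of class 2, all of age 1. Then $Q^-$ begins approximately with $(43,43,10.94,2.17,0.43)$ and $Q^+$ with $(43,43,13,3.25,0.81)$. Between them lies $(43,43,12,3,0.5)$. The total of 43 is exact, while each smaller component has at most two significant binary digits.

**Proposition 3.1** *For every group there is a simple profile $Q$ with $Q^-\le Q\le Q^+$.*

**Proof:** If the group has no light job of finite age, take $Q=0$. Otherwise let $Z_0$ be the number of these jobs and $k_0$ their lowest class. For $k\le k_0$ we have $Q^-_k=Q^+_k=Z_0$, and we take $e_k=z_k=0$.

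For $k>k_0$ the difference $g_k:=Q^+_k-Q^-_k$ is positive. Put $e_k=\lfloor\log_2g_k\rfloor$, and let $Z_k$ be a multiple of $2^{e_k}$ in $[Q^-_k,Q^+_k]$. This determines $z_k$. Since $Q^-$ is nonincreasing, $Q_k=\min(Z_0,\dots,Z_k)$ also lies in $[Q^-_k,Q^+_k]$. It remains to verify (3.4).

For $k>k_0$, put $H_k:=Q^+_{k-1}-Q^-_k$. For each class $\kappa$ of Lemma 3.3, put $\theta_\kappa:=\frac13(2/3)^{A_\kappa-1}$. A job of class at least $k$ contributes nothing to $H_k$ or $g_k$. A job $i$ of class $\kappa=k-j$, $j\ge1$, contributes at most $(\rho_i^+)^{j-1}\le8(\rho_i^+)^j$ to $H_k$. It contributes at least $(\rho_i^+)^j(1-2^{-\theta_\kappa j})$ to $g_k$. Therefore

$$H_k\le R_kg_k\le2R_k2^{e_k},\qquad\text{where }R_k:=8\prod_{\kappa<k}\big(1-2^{-\theta_\kappa(k-\kappa)}\big)^{-1} \tag{3.5}$$

and the product is over the classes of Lemma 3.3. For any $\theta>0$,

$$\sum_{j\ge1}-\log_2(1-2^{-\theta j})\le\int_0^\infty-\log_2(1-2^{-\theta y})\,dy=\frac{1}{\theta(\ln2)^2}\sum_{j\ge1}\frac1{j^2}<\frac4\theta.$$

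Lemma 3.3 now gives

$$\sum_{k_0<k\le L}(2+\log_2R_k)\le5L+12\sum_\kappa(3/2)^{A_\kappa-1}\le197qL. \tag{3.6}$$

We first bound the $z_k$. Both $Z_{k-1}$ and $Z_k$ lie in $[Q^-_k,Q^+_{k-1}]$, an interval of length $H_k$. By (3.5), $|z_k|\le2R_k+1$, so $\log_2(1+|z_k|)\le2+\log_2R_k$. These terms total at most $197qL$.

We next bound the exponents. We claim that $2^{e_{k-1}}\le2H_k$ for $k>k_0$. If $k>k_0+1$, then $2^{e_{k-1}}\le g_{k-1}\le H_k$. If $k=k_0+1$, then $e_{k-1}=0$, and a job of class $k_0$ contributes at least $\frac12$ to $H_k$. This proves the claim, and (3.5) gives $e_{k-1}-e_k\le2+\log_2R_k$.

By (3.6), the decreases of the sequence $e_k$ total at most $197qL$. The total of the increases equals that of the decreases plus $e_L$, and $e_L\le\log_2n\le L$. Hence the left side of (3.4) is at most $(197+197+198)qL\le600qL$. ■

We can now specify the states of the dynamic program.

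**Definition 3.4** A state $(u,u',a,b,X,Y)$ is *admissible* if each of $X$ and $Y$ is a sum of $2q$ loads, one for each family and direction. Each of these loads consists of tokens at one time $\tau\in\{t(u),t(u')\}$ and is the sum of

(i) $Q[\tau]$ for a simple profile $Q$,

(ii) $n'\sigma(\kappa,\rho)[\tau]$, with $n'\in\{0,\dots,n\}$, $\kappa\in\{0,\dots,L\}$ and $\rho\in\{\frac18,\frac12\}$, and

(iii) at most $m$ tokens of unit mass whose rates are among the job penalties.

The admissible states depend only on the instance, $\epsilon$ and $B$. Since $m$ and $q$ are fixed and $L\ge\log_2n$, there are $2^{O(L)}$ of them. From now on $F$ refers to this set of states.

**Theorem 3.1** *Some complete admissible state $S$ satisfies*

$$F(S)\le\frac{(1+\epsilon)\,\mathrm{OPT}+\epsilon B}{1-\epsilon}.$$

**Proof:** We first attach a state to every segment $I=(l,r)$ of the tree. Let $i$ be an export or import of $I$, and let $\tau$ be the time of its group. If $i$ is light, put $\mu^\pm(i,I):=\sigma(\kappa_i,\rho_i^\pm)[\tau]$. If $i$ is heavy, let both loads be the single token of rate $\omega_i$ at time $\tau$. The tokens have the family and direction of $i$. Let $X^\pm(I)$ be the sum of $\mu^\pm(i,I)$ over the exports, and $Y^\pm(I)$ the sum over the imports.

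In each group, replace the part due to the light jobs of finite age by the simple profile of Proposition 3.1. The minimal jobs and the heavy jobs contribute equally for both signs, and they give parts (ii) and (iii) of Definition 3.4. Call the resulting loads $X(I)$ and $Y(I)$. By Lemma 3.4 with $\tau'=\tau$,

$$T(X^-,X)=T(X,X^+)=T(Y^-,Y)=T(Y,Y^+)=0 \tag{3.7}$$

at every segment.

The state $S(I):=(v_l,v_r,a(I),b(I),X(I),Y(I))$ is admissible and has job set $N(I)$. It has value 0 at a leaf and is complete at the root. The value at the root is therefore at most the sum, over the segments that are split, of the transportation terms in (2.2).

Let $I$ be split at position $x$, and use subscripts 1 and 2 for its children. By (3.7) and Lemma 2.2, its transportation term is at most

$$T\big(E+Y^++X_1^++X_2^+,\ \ v_x+X^-+Y_1^-+Y_2^-\big). \tag{3.8}$$

Attribute $v_x$ to the job at position $x$. Both arguments of (3.8) are then sums of unit loads that belong to individual jobs. If job $i$ lies in $N(I)\cup M(I)$, and no child $I'$ has $i\in N(I')\cap M(I')$, then $i$ has exactly one unit load in each argument. Otherwise it has none. By Lemma 2.2(i), we may bound (3.8) by transporting each job's first load to its second.

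The segments at which job $i$ takes part form a route in the tree. The route climbs from the lowest segment with $i\in N(I)$ to $K_i$, and then descends to the lowest segment with $i\in M(I)$. Let $J_1,\dots,J_y$ be its segments other than $K_i$, in this order. The transports of job $i$ are

$$i\to\mu^-(i,J_1),\quad\mu^+(i,J_1)\to\mu^-(i,J_2),\quad\dots,\quad\mu^+(i,J_y)\to v_{\pi(i)}, \tag{3.9}$$

or just $i\to v_{\pi(i)}$ if $y=0$. This sequence has two monotonicity properties.

First, the times move monotonically from $d_i$ to $C_i$. For a forward job, they are the right ends of growing segments during the climb and the left ends of shrinking segments during the descent. If both parts occur, the last time of the climb and the first time of the descent are both the time of the position that splits $K_i$. A backward job is symmetric.

Second, for a light job the parameter $\rho$ never decreases. The thresholds do not decrease from a segment to its child. Hence a job that is minimal in a segment is minimal in all lower segments of the same part of the route. The ages along the route thus have the form

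$$\infty,\dots,\infty,\ A,\dots,2,1,\qquad1,2,\dots,A',\ \infty,\dots,\infty,$$

where any of the four runs may be empty. The property follows from (3.3).

Now put $\bar\omega_i:=((1+\epsilon)\omega_i+w_0)/(1-\epsilon)$. We claim that every transport in (3.9) costs at most $\bar\omega_i$ times the distance in time that it covers. For a heavy job each transport costs $\omega_i$ times the distance. The same holds for the first transport of a light job, since every receiving item dominates $i$.

Each later transport of a light job costs at most the distance times the total rate of the profile being sent. This follows from Lemma 3.4 and the two properties above, or, for the last transport, from the fact that a location dominates every token of its family. The total rate is at most $\bar\omega_i$, by (3.2) and $w_{\kappa_i}\le(1+\epsilon)\omega_i+w_0$. This proves the claim.

The distances add up to $|C_i-d_i|\le D$. Hence the value at the root is at most

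$$\sum_{i\in N}\bar\omega_i|C_i-d_i|\le\frac{(1+\epsilon)\,\mathrm{OPT}+nDw_0}{1-\epsilon},$$

and $nDw_0=\epsilon B$. ■

It remains only to supply the number $B$.

**Theorem 3.2** *Let $m$ and $q$ be fixed. For every $\epsilon\in(0,1]$, a schedule for Problem 1.2 of cost at most $(1+\epsilon)\,\mathrm{OPT}$ can be found in time $(n\Delta/\epsilon)^{O(1/\epsilon)}$ times a polynomial in the input length.*

**Proof:** It suffices to obtain the ratio $1+4\epsilon$ when $1/\epsilon\ge4$ is an integer. Let $B$ range over the number 1 and all positive numbers $c_i(t)$ with $i\in N$ and $t\in\Theta$. For each $B$, list the admissible states and evaluate (2.2) in order of increasing distance between the layers of $u$ and $u'$. If some complete state has a finite value, use Lemma 2.3 to extract a schedule from the best one. Return the cheapest schedule found.

If $\mathrm{OPT}>0$, one of the values tried is $B=\max_ic_i(C_i)\le\mathrm{OPT}$. Theorem 3.1 then gives a cost of at most $\frac{1+2\epsilon}{1-\epsilon}\mathrm{OPT}\le(1+4\epsilon)\mathrm{OPT}$.

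If $\mathrm{OPT}=0$, consider the smallest $B$ tried. Theorem 3.1 gives a schedule of cost less than $B$. Its completion times belong to $\Theta$, so its cost is zero.

There are $n^{O(1)}$ values of $B$. Each requires $2^{O(L)}=(n\Delta/\epsilon)^{O(1/\epsilon)}$ transportation problems. Their data are rational, with encoding length polynomial in $L$ and the input length. ■

Taking $m=q=\Delta=1$ and no setups gives the result for the problem of Verma and Dessouky.

**Corollary 3.3** *Problem 1.1 has a polynomial-time approximation scheme for arbitrary nonnegative rational due dates and penalties.*

Finally, the number of families cannot be left unbounded, even if $\Delta$ is small. The argument is a standard gap construction, in the spirit of Müller-Hannemann and Sonnikow (2009).

**Proposition 3.2** *If $q$ is part of the input, then Problem 1.2 has no polynomial-time algorithm with a constant performance ratio unless P = NP. This holds for one machine, no setups, symmetric penalties and $\Delta=2$.*

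**Proof:** The NP-complete problem 3-Partition gives integers $x_1,\dots,x_{3k}$ and $U$ with $U/4<x_i<U/2$ and $\sum_ix_i=kU$. It asks for a partition into $k$ sets of sum $U$ [Garey and Johnson (1979)]. Let $\Lambda$ be a positive integer. For each $x_i$ create a job of length $4x_i/U$, with due date 0 and penalties 1. Add *blockers* of length 1 with penalties $\Lambda U$ and due dates $5,10,\dots,5k$ and $5k+1,\dots,5k+\Lambda$. A partition gives a schedule of cost at most $15k^2$.

In a schedule of cost less than $\Lambda$, every blocker completes less than $1/U$ from its due date, and every other job completes before time $\Lambda$. Since $U\ge3$, no job fits between two blockers whose due dates differ by 1. The other jobs therefore lie in the $k$ spaces before the first $k$ blockers, each shorter than $4+2/U$. Their lengths are multiples of $4/U$ and total $4k$, so each space holds exactly 4. This gives a partition. An algorithm with integer ratio $c$ would thus decide 3-Partition, on taking $\Lambda=15ck^2+1$. ■

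## 4 Conclusions

We showed that unit-time jobs with arbitrary due dates and arbitrary earliness and tardiness penalties can be scheduled on one machine within any fixed relative error in polynomial time. The Dominance Condition is therefore not needed for approximation. The same holds for a fixed number of machines and job families, provided that the setups obey the triangle inequality and $\Delta$ is polynomially bounded. When the number of families is unbounded, no constant ratio is possible unless P = NP.

These results do not address the exact complexity of Problem 1.1. The constants in the exponent are large, and the scheme is not meant for direct use. Two natural questions are whether the exponent of $n$ can be made independent of $\epsilon$, and whether the dependence on $\Delta$ can be removed.
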